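\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\textit{Remark: }}{}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}

\title{Isoperimetry and Broadcasting over\\ Finite-Field Matrix Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive matrix channel adds a uniformly random matrix of rank $t$ to an $n\times m$ matrix over $\Fq$, $n\le m$. Its capacity is asymptotically achieved by error trapping, which sets part of the input to zero. This paper shows that a block of zeros is extremal in a much stronger sense. Let $1\le D\le nm$, $a=\min\{n,\sqrt D\}$ and $b=D/a$. Among all inputs of min-entropy at least $nm-D$, the smallest output entropy is $nm-(a-t)_+(b-t)_+$, to within $O(b\log_q(qD))$ uniformly in all parameters. To this accuracy it is attained by the matrices that vanish on an $a\times b$ corner. The result is a rank-metric counterpart of the entropy power inequality. It solves, to the same accuracy in the exponent, the vertex-isoperimetric problem for the rank metric and for the Grassmann graph. It also gives the one-shot capacity region of the broadcast channel with any fixed number of receivers, in the limit where $n$, $m$ and the error ranks grow proportionally. This region is achieved by nested error traps. For two or more receivers with distinct error rates, it is nonconvex and strictly smaller than the Shannon capacity region, which is shown to be the time-sharing region.
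\end{abstract}

\begin{IEEEkeywords}
Broadcast channels, entropy power inequality, error trapping, isoperimetry, matrix channels, one-shot codes, rank metric.
\end{IEEEkeywords}

\section{Introduction}

In linear network coding, a few corrupt packets can affect every packet that reaches a destination, but the resulting error matrix has low rank. When the errors are random and the transfer matrix is known and invertible, the system is described by the \emph{additive matrix channel} (AMC)
\begin{equation}\label{eq:amc}
Y=X+W,
\end{equation}
where $X$ and $Y$ are $n\times m$ matrices over $\Fq$ and $W$ is uniform among the matrices of rank $t$.

Building on Montanari and Urbanke \cite{MU}, Silva, Kschischang and K\"otter \cite{SKK} showed that the capacity of (\ref{eq:amc}) is about $(n-t)(m-t)$. They also showed that a single use of the channel suffices to approach it. Their \emph{error trapping} code leaves slightly more than $t$ rows and columns equal to zero, and the receiver reconstructs $W$ from what it sees there. Later work has treated random ranks \cite{NSU,BC1}, short packets \cite{BC2} and chain rings \cite{FNKS}.

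These results describe the best input for a single receiver. Converse theorems with several receivers need the answer to a harder question: if the input is spread over a set of a given size, how little can the output be spread? For Gaussian noise, the answer is the entropy power inequality \cite{Stam}, from which Bergmans obtained the capacity region of the broadcast channel \cite{Bergmans}. For bit flips, it is Mrs.~Gerber's lemma \cite{WZ}, and its combinatorial form is Harper's theorem \cite{Harper}.

To our knowledge, no sharp result of this kind is known for the rank metric. Expansion in this metric, and in the closely related Grassmann graph, has been studied intensively because of its role in the 2-to-2 Games Theorem \cite{KMS,EKL}. Those results show that pseudorandom sets expand, but they do not identify the smallest neighborhood of a set of given size. For an arbitrary set of density $q^{-D}$, two standard tools apply. The eigenvalue method \cite{vDH} shows that its $t$-neighborhood has density at least about $q^{-(D-t^2)_+}$. The shadow theorem of Chowdhury and Patk\'os \cite{CP}, used once downward and once upward, gives the exponent $D(1-t/n)m/(m+t)$ in the Grassmann graph. For $n=m$, $D=n^2/4$ and $t=n/4$, these exponents are $0.1875\,n^2$ and $0.15\,n^2$. We will see that the true value is $0.0625\,n^2$.

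Let $n\le m$, and let $a\times b$ be the squarest rectangle of area $D$ that fits in the matrix. Our results are the following.
\begin{itemize}
\item If no input has probability above $q^{D-nm}$, then
\[
H(X+W)\ge nm-(a-t)_+(b-t)_+-O(b\log_q(qD)),
\]
and a zero corner attains this bound up to the error term. We prove a stronger form that applies to every input distribution (Theorem~\ref{thm:epi}). For $D\le n^2$, the subtracted terms are $(\sqrt D-t)_+^2$ and $O(\sqrt D\log_q(qD))$, so neither depends on the size of the matrix.
\item We determine, to the same accuracy, the logarithm of the size of the smallest $t$-neighborhood of a set of density $q^{-D}$, both for matrices and for subspaces (Theorem~\ref{thm:iso} and Corollary~\ref{cor:grass}).
\item In the infinite-rank limit of \cite{SKK}, we find the one-shot capacity region and the Shannon capacity region of the broadcast AMC with any fixed number of receivers (Theorem~\ref{thm:bc}). The first is achieved by a scheme of complexity $O(n^2m)$. The two regions differ. Thus the optimality of one-shot codes found in \cite{SKK} fails as soon as there are two unequal receivers, although all ranks are fixed and known.
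\end{itemize}

The error term is small compared with the gain $D-(a-t)_+(b-t)_+$ whenever $\min\{t,a\}$ is large compared with $\log_q(qD)$. We do not determine the exact minimizers, and the error term does not vanish when $q\to\infty$ with the other parameters fixed.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:erasures} treats the simpler case of erasures, and Section~\ref{sec:amc} builds on it to prove the main inequality. Section~\ref{sec:bc} addresses the broadcast channel. Extensions and conclusions follow in Sections~\ref{sec:ext} and~\ref{sec:concl}.

Throughout, $n\le m$, logarithms and entropies are to the base $q$, and $x_+=\max\{x,0\}$. Except in Section~\ref{sec:bc}, the notation $O(\cdot)$ hides only absolute constants. The uniform measure on $\Fq^{n\times m}$ is $\mu$, and $\calT_{n\times m,t}$ is the set of matrices of rank $t$. The set of matrices within rank distance $t$ of a set $\calA$ is $\calA_t$. We use the bounds $\prod_{k\ge1}(1-q^{-k})>1/4$ and $q^{k(l-k)}\le\gc{l}{k}_q<4q^{k(l-k)}$ \cite{KK}.

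\section{Densities, Noise and Error Traps}\label{sec:prelim}

The \emph{density} of a random matrix $X$ is $f_X(x)=q^{nm}P[X=x]$. We write
\[
\imath(X)=\log f_X(X),\qquad \Delta(X)=\E\,\imath(X)=nm-H(X),
\]
and call $\Delta(X)$ the \emph{deficiency} of $X$. The conditional versions $\imath(X|M)$ and $\Delta(X|M)$ use conditional densities. Adding independent noise increases neither the deficiency nor the maximum of the density. For every $s$,
\begin{equation}\label{eq:markov}
\mu\{f_X>q^s\}\le q^{-s},\qquad P[\imath(X)<-s]\le q^{-s}.
\end{equation}
More generally, if $p(\cdot|M)$ is the conditional distribution of a variable $V$ and $p'(\cdot|M)$ is any other conditional distribution, then
\begin{equation}\label{eq:markov2}
P\big[p(V|M)<q^{-s}p'(V|M)\big]\le q^{-s}.
\end{equation}

It is convenient to build the noise from independent pieces. Let
\[
N_t=u_1z_1+\dots+u_tz_t,
\]
where the columns $u_k\in\Fq^{n\times1}$ and the rows $z_k\in\Fq^{1\times m}$ are independent and uniform. Noise is always independent of the matrix to which it is added. For $t\le n$, the matrix $N_t$ is uniform on $\calT_{n\times m,t}$ when conditioned on having rank $t$, and
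\begin{equation}\label{eq:fullrank}
P[\rank N_t=t]\ge\max\{1/16,\;1-2q^{t-n}\}.
\end{equation}

If $u_k$ is revealed to the receiver, then the term $u_kz_k$ erases one row in a suitable basis. If $z_k$ is revealed, it erases one column. These are the erasures and deviations of \cite{SKK08}. We define
\[
\Delta_{i,j,s}(X)=\Delta\big(X+N_{i+j+s}\,\big|\,u_1,\dots,u_i,\;z_{i+1},\dots,z_{i+j}\big),
\]
the deficiency that remains after $i$ row erasures, $j$ column erasures and $s$ errors.

For a height $h\ge1$ and an area $D>0$, set
\begin{equation}\label{eq:phi}
a=\min\{h,\sqrt D\},\qquad b=D/a,\qquad \Phi_t(D;h)=(a-t)_+(b-t)_+ .
\end{equation}
Let $\Phi_t(0;h)=0$. When $h$ is not mentioned it equals $n$, and we write $\Phi_t(D)$. Both $a$ and $b$ are nondecreasing in $D$, and $\Phi_t=D-t(a+b)+t^2$ when $a\ge t$. Hence $\Phi_t$ is nondecreasing and $1$-Lipschitz in $D$.

\begin{proposition}\label{prop:trap}
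Let $1\le D\le nm$, and let $\calA$ consist of the matrices that vanish on the top-left $\lfloor a\rfloor\times\lfloor b\rfloor$ corner. Then $\mu(\calA)\ge q^{-D}$. If $X$ is uniform on $\calA$ and $W$ has rank $t$, then
\[
\Delta(X+W)\ge\log\frac1{\mu(\calA_t)}\ge\Phi_t(D)-2b-2 .
\]
\end{proposition}
\begin{IEEEproof}
The first inequality holds because $X+W\in\calA_t$. For the second we may assume $t<a$. Put $x=\lfloor a\rfloor$ and $y=\lfloor b\rfloor$. The corner of a matrix in $\calA_t$ has rank at most $t$, so $\mu(\calA_t)\le\gc{x}{t}_q\,q^{ty-xy}<4q^{-(x-t)(y-t)}$. Finally, $(x-t)(y-t)\ge(a-t)(b-t)-2b$.
\end{IEEEproof}

Each error therefore removes one row and one column from the trap. The squarest trap has the smallest perimeter for its area, and so it loses least. Our task is to show that no other input, linear or not, does appreciably better.

\section{Row and Column Erasures}\label{sec:erasures}

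The next proposition says that, under erasures, every input of bounded density loses its deficiency essentially as fast as some rectangle. The parameter $r$ allows for inputs that already contain $r$ errors. It is needed only for the broadcast channel.

\begin{proposition}\label{prop:erasure}
Let $0\le r<n$, $h=n-r$ and $\kappa\ge1$. Let $L$ be an integer with $1\le L\le D$ and $q^L\ge\kappa D^4$. Suppose that $f_X\le q^{D-L}$, and that $f_X\le\kappa f_{S+N_r}$ for some random matrix $S$. Let $2L<i\le\min\{h,\sqrt D\}$ and $j\ge0$, and put $i'=i-2L$ and $j'=j-4L$. Then
\[
\Delta_{i,j,0}(X)\le\max_{i'\le x\le h}\,(x-i')\Big(\frac Dx-j'\Big)+O(L).
\]
\end{proposition}

To prove it, we erase rows one at a time. Let $k^*=\min\{h,\lceil D\rceil\}+L$, so that $i<k^*\le3D$. Let $U$ have columns $u_1,\dots,u_{k^*}$, and define
\[
Y_k=X+u_1z_1+\dots+u_kz_k,\qquad g_k=\imath(Y_k|U),\qquad d_k=g_{k-1}-g_k .
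\]
Note that $g_k\le D-L$. By Bayes' rule,
\begin{equation}\label{eq:dk}
d_k=m+\log p(z_k\,|\,Y_k,U).
\end{equation}
Thus the random variable $d_k$ is the number of predictable symbols in the $k$th erased row. We need three lemmas. The first says that little deficiency survives $k^*$ erasures.

\begin{lemma}\label{lem:tail}
$\E\,g_{k^*}=O(L)$.
\end{lemma}
\begin{IEEEproof}
Let $f_U$ be the density of $Y_{k^*}$ given $U$. Suppose first that $k^*=\lceil D\rceil+L$. Index the additive characters of $\Fq^{n\times m}$ by matrices $\Lambda$. The Fourier coefficient of $f_U$ at $\Lambda$ equals that of $f_X$ if $U^T\Lambda=0$, and is zero otherwise. For $\Lambda\ne0$, the first case has probability at most $q^{-k^*}$. By Jensen's inequality and Parseval's identity,
\[
\E\,g_{k^*}\le\log\E\!\int f_U^2\,d\mu\le\log(1+q^{D-k^*})\le1 .
\]

Suppose now that $k^*=h+L$. The columns of $U$ and the $r$ column factors of $N_r$ are $n+L$ uniform vectors. They span $\Fq^n$ except with probability at most $q^{-L}$. Given any values for which they do, $S+N_r+\sum_{k\le k^*}u_kz_k$ is uniform. Since $f_X\le\kappa f_{S+N_r}$, it follows that $\E\int(f_U-\kappa)_+\,d\mu\le\kappa q^{-L}$. Where $f_U>2\kappa$ we have $f_U\le2(f_U-\kappa)$, so $P[g_{k^*}>\log2\kappa]\le2\kappa q^{-L}$. Hence $\E\,g_{k^*}\le\log2\kappa+2\kappa Dq^{-L}=O(L)$.
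\end{IEEEproof}

The second lemma says that $j$ column erasures shorten every row by $j$. Its last step is the calculation behind the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{lem:hash}
$\displaystyle\Delta_{i,j,0}(X)\le\E\,g_{k^*}+\sum_{l=i+1}^{k^*}\E\log(1+q^{d_l-j})$.
\end{lemma}
\begin{IEEEproof}
Write the column erasures as $V=U'Z'$, where $Z'\in\Fq^{j\times m}$ is revealed and $U'\in\Fq^{n\times j}$ is not. In this proof, mutual informations are conditioned on $(U,Z')$. We have $\Delta_{k^*,j,0}\le\E\,g_{k^*}$ and
\[
\Delta_{l-1,j,0}-\Delta_{l,j,0}=I(z_l;Y_l+V).
\]
Let $\xi\in\Fq^{1\times j}$ be uniform and independent of everything else. Replacing $(z_l,U')$ by $(z_l+\xi Z',\,U'-u_l\xi)$ preserves the joint distribution and leaves $Y_l+V$ unchanged. Therefore
\[
I(z_l;Y_l+V)=I(z_l+\xi Z';Y_l+V)\le I(z_l+\xi Z';Y_l).
\]
Let $\varphi(z)=q^mP[z_l=z\,|\,Y_l,U]$. The conditional density of $z_l+\xi Z'$ is the average of $\varphi$ over cosets of the row space of $Z'$. So the last quantity equals
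\[
\E\log\Big(q^{-j}\sum_{\zeta\in\Fq^{1\times j}}\varphi(z_l+\zeta Z')\Big).
\]
By (\ref{eq:dk}), the term $\zeta=0$ is $q^{d_l}$. Every other term has mean $1$ over $Z'$. Jensen's inequality gives the bound $\E\log(q^{d_l-j}+1)$, and we sum over $l$.
\end{IEEEproof}

The third lemma says that the rows form an approximate Ferrers diagram. The means $\E\,d_k$ are nonincreasing by a standard entropy inequality, but this is not enough for a nonlinear bound. We need monotonicity of the realized values.

\begin{lemma}\label{lem:mono}
If $k\ge1$ and $k+2L\le l\le k^*$, then $P[d_k<d_l-3L]\le3q^{-L}$.
\end{lemma}
\begin{IEEEproof}
The columns of $U$ after the $l$th play no role, so we discard them and write $Y_l=X+UZ$ with $Z\in\Fq^{l\times m}$. For nonzero $\xi\in\Fq^{1\times l}$, let
\[
\sigma(\xi)=m+\log p(\xi Z\,|\,Y_l,U).
\]
This is a random function on the points of the projective space of $\Fq^l$. With $e_1,\dots,e_l$ the unit vectors, $d_l=\sigma(e_l)$. For invertible $T$, replacing $(U,Z)$ by $(UT^{-1},TZ)$ preserves the joint distribution and turns $\sigma(\xi)$ into $\sigma(\xi T)$. We may therefore compute probabilities concerning $\sigma$ by fixing $\sigma$ and applying a uniformly random $T$ to its arguments.

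Let $\theta$ be the largest number such that $\sigma\ge\theta$ on at least a fraction $q^{-L}$ of the points. Then $P[d_l>\theta]\le q^{-L}$. Consider the set
\[
\Xi=e_k+\operatorname{span}(e_{k+1},\dots,e_{k+2L}),
\]
which represents $q^{2L}$ distinct points. A random $T$ sends any two of them to a uniform pair of distinct points. Hence the number of $\xi\in\Xi$ with $\sigma(\xi T)\ge\theta$ has mean at least $q^L$ and variance at most its mean. It is zero with probability at most $q^{-L}$. So, except with probability $2q^{-L}$, some $\xi\in\Xi$ has $\sigma(\xi)\ge d_l$.

Now fix $\xi\in\Xi$. Given $U$ and $z_{k+1},\dots,z_l$, the variables $\xi Z$ and $z_k$ determine each other, as do $Y_l$ and $Y_k$. Moreover, $z_{k+1},\dots,z_l$ are independent of $(z_k,Y_k,U)$. Thus
\[
d_k=m+\log p(\xi Z\,|\,Y_l,U,z_{k+1},\dots,z_l).
\]
By (\ref{eq:markov2}), $P[d_k<\sigma(\xi)-3L]\le q^{-3L}$. A union bound over $\Xi$ completes the proof.
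\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:erasure}]
For all real $y$ we have $\log(1+q^y)\le(y+L)_++2q^{-L}$. By Lemmas~\ref{lem:tail} and~\ref{lem:hash},
\[
\Delta_{i,j,0}(X)\le\E\,\Sigma+O(L),\qquad\text{where }\ \Sigma=\sum_{l=i+1}^{k^*}(d_l-j+L)_+ .
\]
Call an outcome \emph{good} if $d_k\ge d_l-3L$ for all pairs in Lemma~\ref{lem:mono} and $g_k\ge-L$ for $1\le k\le k^*$. By that lemma and (\ref{eq:markov}), the other outcomes have probability $O(D^2q^{-L})$. Each term of $\Sigma$ is at most $D+L+(-g_l-L)_+$, and $\E(-g_l-L)_+\le2q^{-L}$. So the other outcomes contribute $O(D^4q^{-L})=O(1)$ to $\E\,\Sigma$.

Consider a good outcome. The maximum in the statement is nonnegative, so we may assume that $\Sigma>0$. Let $l^*>i$ be the last index of a positive term. Let $\hat d_l=\max\{d_l,\dots,d_{k^*}\}$, and let $y$ be the average of $\hat d_l$ over $i<l\le l^*$. Since $\hat d_l>j-L$ in this range,
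\[
\Sigma\le(l^*-i)(y-j+L).
\]
The sequence $\hat d_l$ is nonincreasing, so its average over $2L<l\le l^*$ is at least $y$. Also $d_{l-2L}\ge\hat d_l-3L$. With $x=l^*-2L$, we obtain
\[
x(y-3L)\le d_1+\dots+d_x=g_0-g_x\le D .
\]
Hence $\Sigma\le(x-i')(D/x-j')$, and $i'<x\le h$.
\end{IEEEproof}

\section{The Additive Matrix Channel}\label{sec:amc}

\subsection{An Entropy Power Inequality}

The following theorem is the main result of this paper.

\begin{theorem}\label{thm:epi}
There is an absolute constant $c$ with the following property. Let $X$ be any random $n\times m$ matrix, and let $W$ be uniform on $\calT_{n\times m,t}$ and independent of $X$. Let $D\ge1$, $0<\epsilon\le1$, $b=\max\{\sqrt D,D/n\}$ and
\[
\theta=\Phi_t(D)+c\,b\log(qD/\epsilon).
\]
Then every set $\calB$ with $\mu(\calB)\le q^{-\theta}$ satisfies
\begin{equation}\label{eq:epi1}
P[X+W\in\calB]\le P[\imath(X)>D]+\epsilon .
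\end{equation}
In particular, if $P[X=x]\le q^{D-nm}$ for all $x$, then
\begin{equation}\label{eq:epi2}
\Delta(X+W)\le\Phi_t(D)+O(b\log(qD)).
\end{equation}
\end{theorem}

By Proposition~\ref{prop:trap}, the main term is the best possible for every $1\le D\le nm$ and every $t$.

Two more lemmas are needed. The first bounds the effect of errors by that of erasures. It is suggested by Terracini's lemma \cite{Terracini}: the tangent space to the rank-one matrices at $uz$ consists of the matrices $uz'+u'z$, which is one row erasure and one column erasure. For bit flips, a comparison between noise and erasures was proved by Samorodnitsky \cite{Sam}.

\begin{lemma}\label{lem:walk}
Let $J$ be the number of tails before the $s$th head in fair coin tossing, so that $\E J=s$ and $\operatorname{Var}J=2s$. Then, for every $X$,
\[
\Delta(X+N_s)\le\E\,\Delta_{s,J,0}(X).
\]
\end{lemma}
\begin{IEEEproof}
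We claim that, for $s\ge1$,
\begin{equation}\label{eq:step}
\Delta_{i,j,s}\le\tfrac12\Delta_{i,j+1,s}+\tfrac12\Delta_{i+1,j,s-1}.
\end{equation}
Let $Y$ be obtained from $X$ by adding $i$ row erasures, $j$ column erasures, $s-1$ errors, and two further terms
\[
uz+u'z'=(u+u')z+u'(z'-z).
\]
Condition throughout on $z$ and on the revealed factors of the erasures. Then $\Delta(Y)=\Delta_{i,j+1,s}$. Given $u$, the term $uz$ is known and $u'z'$ is an error, so $\Delta(Y|u)=\Delta_{i,j,s}$. The right side of the identity shows in the same way that $\Delta(Y|u+u')=\Delta_{i,j,s}$. Given both $u$ and $u+u'$, the term $u'z'$ is a row erasure, so $\Delta(Y|u,u+u')=\Delta_{i+1,j,s-1}$.

Since $u$ and $u+u'$ are independent, $I(u;Y)\le I(u;Y|u+u')$. This reads
\[
\Delta_{i,j,s}-\Delta_{i,j+1,s}\le\Delta_{i+1,j,s-1}-\Delta_{i,j,s},
\]
which is (\ref{eq:step}). Starting from $(0,0,s)$, choose between the two terms of (\ref{eq:step}) by a coin toss until the last index is zero. The walk ends at $(s,J,0)$. All values lie in $[0,nm]$, so iterating (\ref{eq:step}) proves the lemma.
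\end{IEEEproof}

The second lemma turns an event of probability $\epsilon$ into an almost certain one, at the cost of a few errors. It plays the role of the blowing-up lemma \cite{AGK}.

\begin{lemma}\label{lem:var}
Let $s<t$, and let $N_s$ be the sum of the first $s$ terms of $N_t$. For every real function $\psi$,
\[
\operatorname{Var}\E[\psi(N_t)\,|\,N_s]\le q^{s-t}\operatorname{Var}\psi(N_t).
\]
\end{lemma}
\begin{IEEEproof}
Write $N_t=UZ$ and expand $\psi(UZ)$ in the additive characters of $(U,Z)$. These are indexed by pairs $(\Lambda,\Lambda')\in\Fq^{n\times t}\times\Fq^{t\times m}$. The conditional expectation is obtained by averaging over the last $t-s$ columns of $U$ and rows of $Z$. This keeps exactly those characters for which the last $t-s$ columns of $\Lambda$ and rows of $\Lambda'$ vanish.

The function is invariant under $(U,Z)\mapsto(UT^{-1},TZ)$ for invertible $T$. Hence its coefficients are constant on the orbits of $(\Lambda,\Lambda')\mapsto(\Lambda T,T^{-1}\Lambda')$. If the pair is nonzero, a random $T$ makes some row of $\Lambda$ or some column of $\Lambda'$ a uniform nonzero vector of $\Fq^t$. So the fraction of its orbit that is kept is at most $(q^s-1)/(q^t-1)\le q^{s-t}$. Parseval's identity completes the proof.
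\end{IEEEproof}

We now prove Theorem~\ref{thm:epi} in a form that also covers inputs that are already noisy.

\begin{proposition}\label{prop:main}
Let $X=S+N_r$, where $S$ is any random matrix and $0\le r<n$. Let $h=n-r$, $D\ge1$ and $0<\epsilon\le1$, and let $a,b$ be as in (\ref{eq:phi}). If $P[X+N_t\in\calB,\ \imath(X)\le D]\ge\epsilon$, then
\[
\log\frac1{\mu(\calB)}\le\Phi_t(D;h)+O(b\log(qD/\epsilon)).
\]
\end{proposition}
\begin{IEEEproof}
Put $\beta=\log(1/\mu(\calB))$ and $L=\lceil\log(32D^4/\epsilon)\rceil$. It suffices to prove the bound with error $O(bL)$. The hypothesis gives $\epsilon\le q^D\mu(\calB)$, so $\beta\le D+L$. With $t_0=\min\{t,a\}$, we have
\[
\Phi_t(D;h)=(a-t_0)(b-t_0)\ge D-2bt_0 .
\]
This settles the case $t_0<6L$. Assume $t_0\ge6L$ and set $s=\lfloor t_0\rfloor-L$. Then $s\ge5L$, $t-s\ge L$ and $6L\le a\le b\le D$.

Let $\mathcal G$ be the set of $x$ with $f_X(x)\le q^D$ and $P[x+N_t\in\calB]\ge\epsilon/2$. Then $P[X\in\mathcal G]\ge\epsilon/2$. Let $X'$ be $X$ conditioned on $\mathcal G$. We bound $\Delta(X'+N_s)$ from both sides.

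For the lower bound, let $\calB'=\{y:P[y+N_{t-s}\in\calB]\ge\epsilon/4\}$. By Markov's inequality, $\mu(\calB')\le4\mu(\calB)/\epsilon\le q^{L-\beta}$. Fix $x\in\mathcal G$, and apply Lemma~\ref{lem:var} to the indicator of $x+N_t\in\calB$, whose mean $\gamma$ is at least $\epsilon/2$. Chebyshev's inequality gives
\[
P[x+N_s\notin\calB']\le\frac{q^{-L}\gamma}{(\gamma/2)^2}\le\frac{8q^{-L}}\epsilon\le\frac1D .
\]
The deficiency is the divergence from $\mu$. Applying the data processing inequality to the indicator of $\calB'$, we get
\begin{equation}\label{eq:lower}
\Delta(X'+N_s)\ge(1-1/D)(\beta-L)_+-\log2\ge\beta-L-2 .
\end{equation}

For the upper bound, let $\kappa=2/\epsilon$ and $D_1=D+2L\le2D$. Then $q^L\ge\kappa D_1^4$, $f_{X'}\le q^{D_1-L}$ and $f_{X'}\le\kappa f_X$. So Proposition~\ref{prop:erasure} applies to $X'$ with $D_1$ in place of $D$ and with $i=s$. Let $a_1,b_1$ be the sides (\ref{eq:phi}) for $D_1$, and let $i'=s-2L$ and $j'=j-4L$. We claim that, for all $j\ge0$,
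\begin{equation}\label{eq:quad}
\Delta_{s,j,0}(X')\le(a_1-i')(b_1-j')+b_1\frac{(j'-i')^2}{i'}+O(L).
\end{equation}
If $j'\le0$, the first two terms sum to at least $D_1$, and the claim is trivial. Let $j'>0$ and $i'\le x\le h$. Either $x\le a_1$ or $a_1=b_1$, so $(a_1-x)(b_1-a_1)\ge0$. Therefore
\begin{align*}
(x-i')\Big(\frac{D_1}x-j'\Big)-(a_1-i')(b_1-j')
&=(a_1-x)\Big(j'-\frac{i'b_1}x\Big)\le(a_1-x)\Big(j'-\frac{i'a_1}x\Big)\\
&\le a_1\big(\sqrt{j'}-\sqrt{i'}\big)^2\le b_1\frac{(j'-i')^2}{i'},
\end{align*}
where we used $xj'+i'a_1^2/x\ge2a_1\sqrt{i'j'}$. This proves (\ref{eq:quad}).

Now average (\ref{eq:quad}) over $j=J$. We have $\E j'=s-4L$ and $\E(j'-i')^2=2s+4L^2$. Also $i'\ge\max\{s/2,3L\}$ and $b_1\le2b$. By Lemma~\ref{lem:walk},
\begin{align*}
\Delta(X'+N_s)&\le(a_1-s+2L)(b_1-s+4L)+O(bL)\\
&=\Phi_s(D_1;h)+O(bL)=\Phi_t(D;h)+O(bL).
\end{align*}
The last step uses $D_1-D=2L$ and $0\le t_0-s\le L+1$. Comparing with (\ref{eq:lower}) gives the result.
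\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:epi}]
If (\ref{eq:epi1}) fails, then $P[X+W\in\calB,\ \imath(X)\le D]>\epsilon$. By (\ref{eq:fullrank}), the same event with $N_t$ in place of $W$ has probability at least $\epsilon/16$. Proposition~\ref{prop:main} with $r=0$ then gives $\mu(\calB)>q^{-\theta}$ when $c$ is large enough, a contradiction.

For (\ref{eq:epi2}), take $\epsilon=1/D$ and $\calB=\{f_{X+W}>q^\theta\}$. By (\ref{eq:markov}) and (\ref{eq:epi1}), $P[\imath(X+W)>\theta]\le1/D$. Since $\imath(X+W)\le D$ always, $\Delta(X+W)\le\theta+1$.
\end{IEEEproof}

\begin{remark}
The hypothesis of (\ref{eq:epi2}) cannot be weakened to $\Delta(X)\le D$. Let $n=m$ and $t=n/2$, and let $X$ be zero with probability $1/4$ and uniform otherwise. Then $\Delta(X)\le n^2/4$ and $\Phi_t(n^2/4)=0$, but $\Delta(X+W)=n^2/16+O(1)$. This difference between min-entropy and Shannon entropy will separate one-shot codes from long codes in Section~\ref{sec:bc}.
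\end{remark}

\subsection{The Isoperimetric Problem}

Theorem~\ref{thm:epi} governs the growth of a neighborhood until it fills most of the space. The decay of its complement after that point is easier, and follows from the polynomial method of \cite{vDH}. We state the two ranges together.

\begin{theorem}\label{thm:iso}
Let $1\le D\le nm$ and $0\le t\le n$. Every set $\calA\subseteq\Fq^{n\times m}$ with $\mu(\calA)\ge q^{-D}$ satisfies
\begin{align}
\mu(\calA_t)&\ge q^{-\Phi_t(D)-O(b\log(qD))},\label{eq:iso1}\\
1-\mu(\calA_t)&\le16\,q^{D-t(t+1)}.\label{eq:iso2}
\end{align}
Some such set has $\mu(\calA_t)\le q^{-\Phi_t(D)+2b+2}$. If $t<n$ and $t+1\le D\le(t+1)^2$, then some such set has $1-\mu(\calA_t)\ge q^{D-(t+1)(t+3)}$.
\end{theorem}
\begin{IEEEproof}
For (\ref{eq:iso1}), apply (\ref{eq:epi1}) with $X$ uniform on $\calA$, $\calB=\calA_t$ and $\epsilon=1/2$. The matching example is Proposition~\ref{prop:trap}.

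For (\ref{eq:iso2}), let $Q$ be the operator of convolution with the distribution of $N_1$. Its eigenvalue at the character $\Lambda$ is $q^{-\rank\Lambda}$. The polynomial
\[
\pi(y)=\prod_{k=1}^t\frac{y-q^{-k}}{1-q^{-k}}
\]
satisfies $\pi(1)=1$ and $|\pi(q^{-k})|\le4q^{-t(t+1)/2}$ for all $k\ge1$. The function $\pi(Q)1_\calA$ vanishes on the complement $\calB$ of $\calA_t$. Taking its inner product with $1_\calB$ gives
\[
0\ge\mu(\calA)\mu(\calB)-4q^{-t(t+1)/2}\sqrt{\mu(\calA)\mu(\calB)},
\]
and (\ref{eq:iso2}) follows.

For the last statement, let $d=t+1$, and partition the top-left $d\times d$ corner into blocks with diagonal sizes $k,1,\dots,1$. Let $\mathcal P$ be the set of matrices whose corner is invertible and block upper triangular. Let $\mathcal N$ be the set whose corner is strictly block upper triangular. These sets are at distance at least $d$. With $e=\binom d2-\binom k2$, we have $\mu(\mathcal P)\ge q^{-e-d}$ and $\mu(\mathcal N)=q^{e-d^2}$. As $k$ varies, $e$ runs from $0$ to $\binom d2$ in steps smaller than $d$. If $D\le d(d+1)/2$, take $\calA=\mathcal P$ with the largest $e\le D-d$. Otherwise take $\calA=\mathcal N$ with the smallest $e\ge d^2-D$. In both cases the other set has measure at least $q^{D-d^2-2d}$.
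\end{IEEEproof}

In the Hamming space, balls have the smallest neighborhoods. A rank-metric ball of radius $k$ behaves like a trap of size $(n-k)\times(m-k)$. It is therefore asymptotically optimal for square matrices. When $m-n$, $k$, $t$ and $n-k-t$ are all proportional to $n$, a squarer trap of the same measure has a neighborhood that is smaller by a factor $q^{\Omega(n^2)}$.

\section{The Broadcast Matrix Channel}\label{sec:bc}

Consider a source that serves $K$ destinations with different numbers of errors:
\[
Y_k=X+W_k,\qquad k=1,\dots,K,
\]
where $W_k$ is uniform on $\calT_{n\times m,t_k}$. Receiver $k$ wants a message $M_k$, and the messages are independent and uniform. We work in the infinite-rank limit of \cite{SKK}: $q$ and $K$ are fixed, and $m\to\infty$ with
\[
n/m\to\lambda\in(0,1],\qquad t_k/n\to\tau_k,\qquad0\le\tau_1<\dots<\tau_K<1 .
\]
Rates are normalized by $nm$. The \emph{one-shot region} $\calR_1$ consists of the limiting rate tuples of codes that use the channel once and whose average error probabilities tend to zero. The \emph{Shannon region} $\calR_\infty$ consists of the limits of points of the ordinary capacity regions, for which a code may use the channel many times.

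\subsection{Capacity Regions}

For $0\le w\le m$, let
\[
\Gamma_t(w)=(\min\{n,w\}-t)_+(w-t)_+ ,
\]
which is essentially the capacity of the top-left $\min\{n,w\}\times w$ corner. The limit of $\Gamma_{t_k}(\omega m)/(nm)$ is
\[
\gamma_k(\omega)=(\min\{1,\omega/\lambda\}-\tau_k)_+(\omega-\lambda\tau_k)_+ .
\]
For $r\le t<n$, we have
\begin{equation}\label{eq:gamma}
\Phi_{t-r}(\Gamma_r(w);n-r)=\Gamma_t(w),\qquad\frac{\Gamma_t(w)}{\Gamma_t(m)}\le\frac{\Gamma_r(w)}{\Gamma_r(m)} .
\end{equation}
The identity holds because, for $w>r$, the sides in (\ref{eq:phi}) are $\min\{n,w\}-r$ and $w-r$. The inequality holds for each of the two factors separately.

\begin{theorem}\label{thm:bc}
The region $\calR_1$ is the set of nonnegative tuples $(\rho_1,\dots,\rho_K)$ such that
\begin{equation}\label{eq:region}
\rho_k\le\gamma_k(\omega_k)-\gamma_k(\omega_{k+1}),\qquad k=1,\dots,K,
\end{equation}
for some $1=\omega_1\ge\omega_2\ge\dots\ge\omega_{K+1}=0$. The region $\calR_\infty$ is the set of nonnegative tuples such that
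\begin{equation}\label{eq:simplex}
\sum_{k=1}^K\frac{\rho_k}{\gamma_k(1)}\le1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
A scheme that achieves (\ref{eq:region}) is given in Section~\ref{ssec:scheme}. The normalized capacity of receiver $k$ tends to $\gamma_k(1)$ \cite{SKK}, so time sharing achieves (\ref{eq:simplex}). We prove the two converses. They follow the outline of Bergmans \cite{Bergmans}, with Proposition~\ref{prop:main} in place of the Gaussian inequality.

By (\ref{eq:fullrank}), $W_k$ can be coupled with $N_{t_k}$ so that they differ with probability $o(1)$. From now on $Y_k=X+N_{t_k}$, and $Y_{k+1}$ is obtained from $Y_k$ by adding independent noise. Let $C_k=\Gamma_{t_k}(m)$. Two estimates hold uniformly over all distributions of $X$. First,
\begin{equation}\label{eq:f1}
P[\imath(Y_k)>C_k+n]=o(1).
\end{equation}
Indeed, $|\calT_{n\times m,t_k}|\ge q^{nm-C_k}/4$, so $Y_k$ lies in any given set of measure at most $q^{-C_k-n}$ with probability at most $4q^{-n}+o(1)$. Second, for $0\le D\le2nm$,
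\begin{equation}\label{eq:f2}
P\big[\imath(Y_{k+1})>\Phi_{t_{k+1}-t_k}(D;n-t_k)+e_m\big]\le P[\imath(Y_k)>D]+1/m ,
\end{equation}
where $e_m=O(m\log m)$. This follows from (\ref{eq:markov}) and Proposition~\ref{prop:main}, applied with $r=t_k$, $\epsilon=1/m$ and $\max\{D,1\}$ in place of $D$.

\emph{One-shot codes.} Take a sequence of codes with limiting rates $\rho_k$ and vanishing error probabilities. Say that $(Y|M)$ has \emph{level} $\delta$ if $P[\imath(Y|M)>(\delta+\eta)nm]\to0$ for every $\eta>0$. By (\ref{eq:markov}), a level is never negative. Write $M_{\ge k}=(M_k,\dots,M_K)$. By (\ref{eq:f1}), $(Y_1|M_{\ge1})$ has level $\gamma_1(\omega_1)$ with $\omega_1=1$.

Suppose that $(Y_k|M_{\ge k})$ has level $\delta=\gamma_k(\omega_k)$. Let $M_k$ take $q^{R}$ values, and put $D=(\delta+\eta)nm$. Fix a value of $M_{\ge k+1}$, and let $\calB$ be the set on which the conditional density of $Y_k$ exceeds $q^{D-R+n}$. The decoding regions $\mathcal D_\nu$ of receiver $k$ are disjoint, so
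\[
P\big[Y_k\in\calB\cap\mathcal D_{M_k},\ \imath(Y_k|M_{\ge k})\le D\ \big|\ M_{\ge k+1}\big]\le q^{D-R}\sum_\nu\mu(\calB\cap\mathcal D_\nu)\le q^{-n}.
\]
The events $Y_k\in\mathcal D_{M_k}$ and $\imath(Y_k|M_{\ge k})\le D$ both have probability tending to one. Hence $(Y_k|M_{\ge k+1})$ has level $\gamma_k(\omega_k)-\rho_k$, and this number is nonnegative. For $k=K$, this is (\ref{eq:region}). For $k<K$, continuity gives $\omega_{k+1}\in[0,\omega_k]$ with $\gamma_k(\omega_{k+1})=\gamma_k(\omega_k)-\rho_k$. Apply (\ref{eq:f2}) for each value of $M_{\ge k+1}$. By (\ref{eq:gamma}) and the Lipschitz property of $\Phi$, the pair $(Y_{k+1}|M_{\ge k+1})$ has level $\gamma_{k+1}(\omega_{k+1})$. Induction proves (\ref{eq:region}).

\emph{Long codes.} For $0\le\delta\le1$, (\ref{eq:gamma}) gives $\Phi_{t_{k+1}-t_k}(\delta C_k;n-t_k)\le\delta C_{k+1}$. Put $D=\delta C_k$ in (\ref{eq:f2}) and integrate over $\delta$. This yields
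\[
\E\min\Big\{\frac{(\imath(Y_{k+1})-e_m)_+}{C_{k+1}},1\Big\}\le\frac{\E\,\imath(Y_k)_+}{C_k}+\frac1m .
\]
By (\ref{eq:markov}), $\E\,\imath(Y_k)_+\le\Delta(Y_k)+2$. Using (\ref{eq:f1}) and $\imath\le nm$, we conclude that, uniformly in the distribution of $X$,
\begin{equation}\label{eq:linear}
\frac{\Delta(Y_{k+1})}{C_{k+1}}\le\frac{\Delta(Y_k)}{C_k}+o(1),\qquad\frac{\Delta(Y_1)}{C_1}\le1+o(1).
\end{equation}

Now use the channel $\ell$ times, and write $\Delta(Y^\ell|M)=\ell nm-H(Y^\ell|M)$. Let $M$ be any collection of messages. The past outputs of receiver $k+1$ are a noisy version of those of receiver $k$, so
\[
\Delta(Y_{k+1,i}\,|\,Y_{k+1}^{i-1},M)\le\Delta(Y_{k+1,i}\,|\,Y_k^{i-1},M).
\]
Applying (\ref{eq:linear}) given $(Y_k^{i-1},M)$ and summing over $i$, we obtain
\begin{equation}\label{eq:tensor}
\frac{\Delta(Y_{k+1}^\ell|M)}{\ell C_{k+1}}\le\frac{\Delta(Y_k^\ell|M)}{\ell C_k}+o(1),\qquad\frac{\Delta(Y_1^\ell|M)}{\ell C_1}\le1+o(1).
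\end{equation}
For a reliable code with $R_k$ symbols per channel use, Fano's inequality gives
\[
\ell R_k\le\Delta(Y_k^\ell|M_{\ge k})-\Delta(Y_k^\ell|M_{\ge k+1})+\ell\cdot o(nm).
\]
The last term also covers the replacement of $W_k$ by $N_{t_k}$, since under the coupling each original output has entropy $o(nm)$ given the new one. Divide by $\ell C_k$ and sum over $k$. By (\ref{eq:tensor}), the sum telescopes to at most $1+o(1)$, which proves (\ref{eq:simplex}).
\end{IEEEproof}

\begin{corollary}
If a point of $\calR_1$ has two positive coordinates, then it satisfies (\ref{eq:simplex}) strictly. Hence, for $K\ge2$, the region $\calR_1$ is nonconvex and is strictly contained in $\calR_\infty$.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:region}),
\[
\sum_{k=1}^K\frac{\rho_k}{\gamma_k(1)}\le1+\sum_{l=2}^K\Big(\frac{\gamma_l(\omega_l)}{\gamma_l(1)}-\frac{\gamma_{l-1}(\omega_l)}{\gamma_{l-1}(1)}\Big),
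\]
and no term of the last sum is positive. If $\rho_k,\rho_l>0$ with $k<l$, then $\lambda\tau_l<\omega_l<1$. The $l$th term is then negative, because $(\omega_l-\lambda\tau)/(1-\lambda\tau)$ is strictly decreasing in $\tau$. On the other hand, $\calR_1$ contains all the vertices of $\calR_\infty$.
\end{IEEEproof}

For example, let $\lambda=1$, $\tau_1=0$ and $\tau_2=1/2$. Long codes achieve $\rho_1+4\rho_2\le1$. A one-shot code with $\rho_2>0$ must satisfy
\[
\rho_1\le1-\big(\tfrac12+\sqrt{\rho_2}\big)^2 .
\]
Thus any positive rate to the second receiver, however small, costs the first receiver more than a quarter of its capacity.

\subsection{A Coding Scheme}\label{ssec:scheme}

The scheme is a superposition code \cite{Cover} built from the error traps of \cite{SKK}. Let $w_k=\lfloor\omega_km\rfloor$ and $v_k=t_k+\lceil\sqrt n\rceil$. Position $(i,j)$ of $X$ carries a symbol of $M_k$ if
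\[
w_{k+1}<\max\{i,j\}\le w_k\qquad\text{and}\qquad\min\{i,j\}>v_k .
\]
All other positions are zero. Message $M_k$ occupies $\Gamma_{v_k}(w_k)-\Gamma_{v_k}(w_{k+1})$ positions, so the rates tend to the right side of (\ref{eq:region}).

Receiver $k$ has nothing to decode unless $w_k>v_k$. In that case it looks only at the top-left $\min\{n,w_k\}\times w_k$ corner. This corner contains only messages $M_l$ with $l\ge k$, and $v_l\ge v_k$ for all of them. Its first $v_k$ rows and columns are therefore zero. Write the corresponding corner of $W_k$ as
\[
\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix},\qquad W_{11}\in\Fq^{v_k\times v_k}.
\]
The receiver observes every block except $W_{22}$. Suppose that $\rank W_{11}=t_k$. Then the first $v_k$ rows span the row space of this matrix, and a vector in that space is determined by its first $v_k$ entries. The receiver solves $TW_{11}=W_{21}$, computes $W_{22}=TW_{12}$, and subtracts it.

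Decoding takes $O(n^2m)$ operations in $\Fq$. By \cite[Sec.~IV-B]{SKK}, the probability that $\rank W_{11}<t_k$ is at most $2t_k/q^{1+v_k-t_k}$, which tends to zero. This completes the proof of Theorem~\ref{thm:bc}.

\section{Extensions}\label{sec:ext}

\subsection{Families of Subspaces}

When the transfer matrix is unknown, information is carried by subspaces \cite{KK}. The Grassmann graph has as vertices the $n$-dimensional subspaces of $\Fq^{n+m}$, and the distance between $\mathcal U$ and $\mathcal U'$ is $n-\dim(\mathcal U\cap\mathcal U')$.

\begin{corollary}\label{cor:grass}
Let $1\le D\le nm$ and $0\le t\le n$. Among the families of density at least $q^{-D}$ in the Grassmann graph, the smallest density of a $t$-neighborhood is $q^{-\Phi_t(D)\pm O(b\log(qD))}$.
\end{corollary}
\begin{IEEEproof}
The map that sends $X$ to the row space of $[\,I\ \ X\,]$ is an isometry from $\Fq^{n\times m}$ onto a set of density above $1/4$. By averaging, some translate of this set under $GL_{n+m}(\Fq)$ meets the family in relative density at least $q^{-D}$. The lower bound now follows from (\ref{eq:iso1}).

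For the upper bound we may assume $D\ge3$. Let $x\le y$ be the integer parts of the sides (\ref{eq:phi}) for the area $D-2$. We may also assume $t\le x$, since otherwise $\Phi_t(D)\le2$. Fix a subspace $\mathcal E$ of dimension $e=m+x-y$, and let $\mathcal F_k=\{\mathcal U:\dim(\mathcal U\cap\mathcal E)\ge k\}$. For $0\le k\le x$,
\[
q^{(e-k)(n-k)}\gc{e}{k}_q\gc{n+m-e}{n-k}_q\le|\mathcal F_k|\le\gc{e}{k}_q\gc{n+m-k}{n-k}_q .
\]
So the density of $\mathcal F_k$ lies between $\frac14q^{-k(y-x+k)}$ and $16q^{-k(y-x+k)}$. The family $\mathcal F_x$ has density at least $q^{-D}$. Its $t$-neighborhood lies in $\mathcal F_{x-t}$, and $(x-t)(y-t)\ge\Phi_t(D)-O(b)$.
\end{IEEEproof}

\subsection{The Most Informative Function}

Courtade and Kumar \cite{CK} asked which bit computed from a uniform binary string says the most about a noisy copy of the string. For rank errors and summaries of many symbols, an essentially optimal choice is a corner of the matrix.

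\begin{corollary}
Let $X$ be uniform on $\Fq^{n\times m}$, let $W$ be as in (\ref{eq:amc}), and let $1\le D\le nm$. The maximum of $I(\phi(X);X+W)$ over all functions $\phi$ with at most $q^D$ values is $\Phi_t(D)\pm O(b\log(qD))$.
\end{corollary}
\begin{IEEEproof}
Since $X+W$ is uniform, the mutual information equals $\Delta(X+W|\phi(X))$. A level set of $\phi$ of measure $p$ contributes at most $p\log(1/p)$. The level sets with $p<q^{-D}/(3D)$ therefore contribute $O(1)$ in total. To each of the others we apply (\ref{eq:epi2}) with $D+\log3D$ in place of $D$. This gives the upper bound. For the lower bound, let $\phi(X)$ be the top-left $\lfloor a\rfloor\times\lfloor b\rfloor$ corner of $X$, and use Proposition~\ref{prop:trap}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We have shown that, among all inputs of a given min-entropy, a nearly square block of zeros is spread least by random rank errors, up to an explicit error term. This gives asymptotically sharp isoperimetric inequalities for matrices and for subspaces. It also shows that nested error traps are asymptotically optimal one-shot broadcast codes, and that long codes do strictly better.

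The following questions remain open.
\begin{itemize}
\item The upper and lower bounds differ by $O(b\log(qD))$. Can the logarithm be removed, and what is the exact answer for $t=1$? The infinite-field-size channel would require a result of this precision.
\item For square matrices, both traps and balls are asymptotically optimal. It would be interesting to describe all nearly optimal sets.
\item Theorem~\ref{thm:bc} assumes that the transfer matrices are known. When they are not, receivers with different numbers of errors prefer inputs of different ranks. We have not determined the one-shot region in that case.
\end{itemize}

\end{document}
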